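\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\T}{\mathbb T^d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Parameter-robust block preconditioners of linear complexity for the mass-conserved Ohta--Kawasaki equation\\ on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a block diagonal preconditioner for the Newton and Picard systems of the convex-splitting discretization of the mass-conserved Ohta--Kawasaki equation. The mesh is quasi-uniform, the Lagrange elements have any fixed degree, and the mass matrix is not lumped. The preconditioned eigenvalues are real, and their moduli are bounded above and below independently of the mesh size $h$, the interface width $\epsilon$, the time step, the nonlocal coefficient and the current iterate. Building and applying the preconditioner both take linear work, with no inner elliptic solves. A polynomial variant has all its eigenvalues in $(\frac12,1]$. The analysis uses no maximum principle. It also covers multicomponent systems whose Hessian term is spectrally equivalent to a block diagonal matrix of any size plus a local matrix of size $O(\epsilon^2h^{-2})$, both semidefinite, and the backward Euler scheme under a time step restriction.
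\end{abstract}

\section{Introduction}

A diblock copolymer is a chain made of two chemically different subchains. The subchains tend to demix but cannot move far apart, so a melt forms patterns on a mesoscopic scale. Ohta and Kawasaki \cite{OK} modelled this behaviour by the free energy
\[
E(u)=\int_\Omega\Big(\frac{\epsilon^2}{2}|\nabla u|^2+\frac14(1-u^2)^2+\frac\sigma2\big|(-\Delta)^{-1/2}(u-m)\big|^2\Big)\,dx .
\]
Here $u$ is the order parameter, $m$ is its mean, $\epsilon>0$ is the interface width and $\sigma\ge0$ is the strength of the long-range interaction. The $H^{-1}$ gradient flow of $E$, with homogeneous Neumann conditions, is
\begin{equation}\label{eq:flow}
u_t-\Delta w+\sigma(u-m)=0,\qquad w+\epsilon^2\Delta u-u^3+u=0 .
\end{equation}

We discretize \eqref{eq:flow} by the convex splitting scheme (CSS) \cite{Eyre} and by finite elements. Every Newton or Picard step then leads to a linear system with the matrix
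\begin{equation}\label{eq:Ahat}
\hat\cA=\begin{pmatrix}M&\zeta S\\-\epsilon^2S-L&M\end{pmatrix},\qquad \zeta=\frac{\Delta t}{1+\sigma\Delta t},
\end{equation}
where $M$ and $S$ are the mass and stiffness matrices and $L$ is a weighted mass matrix that depends on the iterate.

Preconditioning this system raises two difficulties. The first is the matrix $L$, which is usually dropped or frozen. It is dropped in the preconditioners of \cite{BDN} for the Cahn--Hilliard equation and of \cite{FP,Li} for the Ohta--Kawasaki equation. For \eqref{eq:Ahat}, Zhang, Li and Jiang \cite[Section 4.1]{ZLJ} proved that the eigenvalues of $\cP_{Schur}^{-1}\hat\cA$ are real and lie in
\begin{equation}\label{eq:ZLJ}
\Big(\frac12,\ 1+\frac{\sqrt\zeta}{4\epsilon}\lambda_+\Big),\qquad
\cP_{Schur}=\begin{pmatrix}M&\zeta S\\-\epsilon^2S&M+2\epsilon\sqrt\zeta S\end{pmatrix},\quad \lambda_+=\lambda_{\max}(M^{-1}L).
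\end{equation}
The interval of Farrell and Pearson \cite{FP} also grows with $\sqrt\zeta/\epsilon$. For $\lambda_+$ of order one, these bounds are uniform only if $\zeta=O(\epsilon^2)$, although the CSS is energy stable for every time step. The bounds for the second preconditioner of \cite{ZLJ} involve the extreme eigenvalues of the blocks, and hence $h$. Brenner, Diegel and Sung \cite{BDS} analyzed a block diagonal preconditioner for the Cahn--Hilliard equation with $L$ replaced by $3M$. Their condition number bound is $O(1/\max\{\sqrt{\Delta t},\epsilon\})$ in their scaling. For related tumor growth models, robustness has recently been observed in experiments \cite{BCGS}.

The second difficulty is cost. Keeping $L$ in the preconditioner calls for solves with matrices like $\epsilon^2S+L$, whose reaction coefficient may vanish on a set that no coarse mesh resolves. Multilevel estimates are known for piecewise constant coefficients resolved by the coarsest mesh \cite{KXZ}, and for Dirichlet problems on unresolved domains under geometric conditions \cite{KY}. We know of no earlier preconditioner for \eqref{eq:Ahat} that is proved to be uniform in all parameters and in the iterate.

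Our contributions, all for quasi-uniform meshes and elements of fixed degree, are the following.
\begin{enumerate}
\item We construct a symmetric positive definite preconditioner for the symmetric form of \eqref{eq:Ahat}. The preconditioned eigenvalues satisfy $c_1\le|\lambda|\le c_2$, with constants independent of $h$, $\epsilon$, $\Delta t$, $\sigma$ and the iterate. Setup and application take linear work (Theorem~\ref{thm:main}).
\item We deduce that each linear system can be solved in linear work per digit of accuracy, and that a second preconditioner of linear cost replaces the interval \eqref{eq:ZLJ} by $(\frac12,1]$ (Corollary~\ref{cor:solve}).
\item Both results hold for the larger class of systems in Assumption~\ref{ass}. It includes multicomponent models and every local matrix $L\succeq0$ with $\lambda_+=O(\epsilon^2h^{-2})$, whatever the signs of its entries.
\item We show that the growth in \eqref{eq:ZLJ} really occurs, and that no symmetric positive definite preconditioner independent of the iterate can be uniform (Proposition~\ref{prop:sharp}).
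\end{enumerate}

The idea is to replace $S$ by a multilevel norm of BPX type \cite{BPX,Oswald,Xu} and to invert its sum with the Hessian term \emph{exactly}, one level at a time. Replacing a smoothness penalty by a multiscale one for this purpose goes back to Luettgen, Karl and Willsky \cite{LKW}, who work on trees. With continuous finite elements, exact elimination would normally give dense matrices. However, the weight of each level matters only up to a constant factor. We use this freedom to make the inverse of each pivot a polynomial in the current coarse Hessian. The resulting prolongations resemble those of smoothed aggregation \cite{VMB}, and our block norms follow the approach of Zulehner \cite{Zul}.

Section~\ref{sec:disc} describes the linear systems. Section~\ref{sec:ml} develops the multilevel elimination. Section~\ref{sec:block} defines and analyzes the preconditioners, and Section~\ref{sec:concl} concludes. Two auxiliary results are proved in the appendices.

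For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $|x|$ for the Euclidean norm, $\|x\|_X^2=x^TXx$, and $\|X\|_2$ for the spectral norm. For functions, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|_i$ is the $H^i$ seminorm. The symbols $\lesssim$ and $\simeq$, for numbers and for symmetric matrices, hide constants that depend only on $\Omega$, the degree $p$, the number $r$ of components, the shape-regularity and quasi-uniformity constants of the mesh, and the number $\Theta$ of Assumption~\ref{ass}. Costs are counted in exact arithmetic operations.

\section{Numerical discretization}\label{sec:disc}

\subsection{CSS and finite element discretization}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz polytope. A dilation only rescales $\epsilon$ and $\zeta$, so we assume that $\bar\Omega\subset(0,1)^d$ and $\operatorname{diam}\Omega\le\frac12$. Let $\tau_h$ be a conforming, shape-regular, quasi-uniform simplicial mesh with largest diameter $h$. Let $V_h$ be the space of continuous piecewise polynomials of degree $p\ge1$, with Lagrange basis $\{\phi_i\}$, nodes $z_i$ and dimension $\kappa\simeq h^{-d}$. The CSS seeks $u^n,w^n\in V_h$ such that, for all $v\in V_h$,
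\begin{align*}
\Delta t^{-1}(u^n-u^{n-1},v)+(\nabla w^n,\nabla v)+\sigma(u^n-m,v)&=0,\\
(w^n,v)-\epsilon^2(\nabla u^n,\nabla v)-((u^n)^3-u^{n-1},v)&=0 .
\end{align*}
Linearizing at an iterate $\bar u\in V_h$ and multiplying the first equation by $\zeta$ gives \eqref{eq:Ahat}, with
\[
M_{ij}=(\phi_i,\phi_j),\qquad S_{ij}=(\nabla\phi_i,\nabla\phi_j),\qquad L_{ij}=(c\,\phi_i,\phi_j).
\]
The weight is $c=3\bar u^2$ for Newton's method and $c=\bar u^2$ for Picard's method.

We scale all basis functions by one factor, of order $h^{-d/2}$, so that the largest absolute row sum of $M$ is one. Let $J\ge1$ be the largest integer with $2^{-J}\ge h$. Standard finite element estimates \cite{BS} give
\begin{equation}\label{eq:MS}
M\preceq I,\qquad M\simeq I,\qquad S\lesssim4^JM .
\end{equation}

\subsection{A class of linear systems}

We allow $u$ and $w$ to have $r\ge1$ components, and $M$ and $S$ then act on each component. Every unknown is attached to a node, which we regard as a point of the torus $\T=\mathbb R^d/\mathbb Z^d$. The \emph{range} of a matrix is the largest distance, in the maximum norm on $\T$, between the row node and the column node of a nonzero entry. A square matrix of range zero is block diagonal with $r\times r$ blocks. The range of a product is at most the sum of the ranges.

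Put $A=\epsilon^2S+L$ and consider
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}A-\beta M&-M\\-M&-B\end{pmatrix},\qquad
\hat\cA=\mathcal J\cA,\qquad \mathcal J=-\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\end{equation}
For $\beta=0$ and $B=\zeta S$, the matrix $\hat\cA$ is \eqref{eq:Ahat}. Define
\[
\omega=\max\{4^J\epsilon^2,\ 4^{-J}\zeta^{-1}\}\simeq\epsilon^2h^{-2}+h^2\zeta^{-1}.
\]

\begin{assumption}\label{ass}
There are numbers $\Theta\ge1$ and $0\le\vartheta<1$ with the following properties.
\begin{enumerate}
\item[(A1)] The matrices $L\succeq0$ and $B$ are symmetric with range at most $\Theta h$, and
\[
\Theta^{-1}\zeta S\preceq B\preceq\zeta S,\qquad 0\le\beta\le2\vartheta\epsilon/\sqrt\zeta .
\]
\item[(A2)] We are given $D\succeq0$ of range zero and $L_0\succeq0$ of range at most $\Theta h$ such that
\[
\Theta^{-1}L\preceq D+L_0\preceq\Theta L,\qquad \|L_0\|_2\le\omega/4 .
\]
\end{enumerate}
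\end{assumption}

No bound is imposed on $D$. For the CSS we have $\beta=\vartheta=0$, so $\Delta t$ is unrestricted. The backward Euler scheme has $\beta=1$, and (A1) then asks for $\zeta\le4\vartheta^2\epsilon^2$. In multiblock models such as that of \cite{NO}, $\sigma$ becomes a symmetric matrix $\Gamma$, and $B=\Delta t(I+\Delta t\,\Gamma)^{-1}\otimes S$. If $\Gamma\succ0$, the condition on $B$ holds with $\zeta=\Delta t/(1+\Delta t\lambda_{\min}(\Gamma))$ and $\Theta\ge\cond(\Gamma)$.

\begin{proposition}\label{prop:cases}
Condition (A2) holds in each of the following cases.
\begin{enumerate}
\item[(i)] $L$ is the mass matrix with the weight $c=\sum_lq_l^2H_l$, where $q_l\in V_h$ and the $H_l\succeq0$ are constant $r\times r$ matrices. Then $D$ is the block diagonal part of $L$, $L_0=0$, and $\Theta$ depends only on $d$ and $p$.
\item[(ii)] $L\succeq0$ is block diagonal, as when the Hessian of any convex potential is integrated by a nodal rule with nonnegative weights. Then $D=L$, $L_0=0$ and $\Theta=1$.
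\item[(iii)] $L\succeq0$ is any matrix of range at most $\Theta h$ with $\lambda_{\max}(M^{-1}L)\le\Theta\omega/4$. Then $D=0$ and $L_0=L/\Theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

By (i), the matrix \eqref{eq:Ahat} satisfies Assumption~\ref{ass} with $\vartheta=0$ and $\Theta=\Theta(d,p)$, for all $h,\epsilon,\Delta t,\sigma$ and every Newton or Picard iterate.

\section{Multilevel elimination}\label{sec:ml}

\subsection{Auxiliary grids}

For $0\le j\le J$, level $j$ is the space $\hat V_j$ of continuous piecewise multilinear functions on the uniform grid of $\T$ with spacing $2^{-j}$. In particular $\hat V_0$ consists of the constants. Level $J+1$ is $V_h$. Each level is taken with $r$ components. The mesh $\tau_h$ need not be related to the grids.

For $1\le j\le J+1$, let $\Pi_j$ be the matrix that maps the nodal values of a function on level $j-1$ to its values at the nodes of level $j$. It is nonnegative, and its row sums are one. Let $\|\Pi_j\|_1$ be its largest column sum, and set
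\[
Q_j=\|\Pi_j\|_1^{-1/2}\,\Pi_j,\qquad R_j=Q_{J+1}Q_J\cdots Q_{j+1},\qquad R_{J+1}=I .
\]
Then $\|Q_j\|_2\le1$, $\|R_j\|_2\le1$, and $Q_j$ has range at most $2^{1-j}$. The next lemma is the BPX norm equivalence \cite{BPX,Oswald} in its auxiliary space form \cite{Xu}.

\begin{lemma}\label{lem:bpx}
For every vector $x$ on level $J+1$ and every $1\le k\le J$,
\begin{align}
\min\Big\{\sum_{j=1}^{J+1}4^j|\xi_j|^2:\ x=\sum_{j=0}^{J+1}R_j\xi_j\Big\}&\simeq x^TSx,\label{eq:bpx0}\\
\min\Big\{\sum_{j=k}^{J+1}4^j|\xi_j|^2:\ x=\sum_{j=k}^{J+1}R_j\xi_j\Big\}&\simeq x^T(S+4^kM)x.\label{eq:bpxk}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Exact elimination of one level}

\begin{lemma}\label{lem:elim}
Let $N\succeq0$ and $W\succ0$ act on level $j$, and let $Q=Q_j$. Put
\[
G=(N+W)^{-1},\qquad T=(I-GN)Q,\qquad N^-=Q^TNT=Q^T(N-NGN)Q .
\]
Then $0\preceq N^-\preceq\|W\|_2I$ and
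\begin{equation}\label{eq:Nminus}
y^TN^-y=\min_x\big\{x^TNx+\|x-Qy\|_W^2\big\}.
\end{equation}
Moreover, let $K\succeq0$ act on level $j-1$ with $K+N^-\succ0$, and define $K^+\succeq0$ by $x^TK^+x=\min_y\{\|x-Qy\|_W^2+y^TKy\}$. Then $K^++N\succ0$ and
\begin{equation}\label{eq:elim}
(K^++N)^{-1}=G+T(K+N^-)^{-1}T^T .
\end{equation}
\end{lemma}

\begin{proof}
We have $GW=I-GN$ and $W-WGW=WGN=N-NGN$. The minimum in \eqref{eq:Nminus} is attained at $x=GWQy$ and equals $y^TQ^T(W-WGW)Qy$. This gives the first two claims. The quadratic form $x^TNx+\|x-Qy\|_W^2+y^TKy$ has the matrix
\[
\begin{pmatrix}N+W&-WQ\\-Q^TW&K+Q^TWQ\end{pmatrix}.
\]
Eliminating $x$ leaves the Schur complement $K+N^-\succ0$, so this matrix is positive definite. Eliminating $y$ leaves $K^++N$. The two sides of \eqref{eq:elim} are the two resulting formulas for the upper left block of the inverse.
\end{proof}

\subsection{Choice of the level weights}

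If $W$ is a multiple of the identity, then $G$ is in general dense. We therefore prescribe a sparse $G$ and let $W=G^{-1}-N$. The matrix $W$ is used only in the analysis. For $1\le j\le J$ and $s>0$ define
\begin{equation}\label{eq:g}
g_j(N,s)=\begin{cases}\dfrac{4}{3s4^j}\,I,&j\text{ even},\\[3mm]
\dfrac1{s4^j}\Big(2I-\dfrac{N}{s4^j}\Big),&j\text{ odd}.\end{cases}
\end{equation}
Put $\theta_j=\frac{16}{27}$ for even $j$ and $\theta_j=\frac34$ for odd $j$.

\begin{lemma}\label{lem:poly}
Let $0\preceq N\preceq\theta_js4^jI$ and $G=g_j(N,s)$. Then $G\succ0$, and with $W=G^{-1}-N$,
\[
\tfrac1{20}s4^jI\preceq W\preceq s4^jI,\qquad 0\preceq N^-\preceq\theta_{j-1}s4^{j-1}I .
\]
\end{lemma}

\begin{proof}
The matrices $G$, $W$ and $N-NGN$ are functions of $N$, and $\|Q_j\|_2\le1$. So it suffices to consider an eigenvalue $s4^jt$ of $N$, where $0\le t\le\theta_j$. In both cases the corresponding eigenvalue of $G$ is positive.

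i) Let $j$ be even. The eigenvalue of $W/(s4^j)$ is $\frac34-t\in[\frac{17}{108},\frac34]$. That of $(N-NGN)/(s4^j)$ is $t(1-\frac43t)\in[0,\frac3{16}]$, and $4\cdot\frac3{16}=\theta_{j-1}$.

ii) Let $j$ be odd. The eigenvalue of $W/(s4^j)$ is $(1-t)^2/(2-t)$, which decreases from $\frac12$ to $\frac1{20}$ on $[0,\frac34]$. That of $(N-NGN)/(s4^j)$ is $t(1-t)^2\in[0,\frac4{27}]$, and $4\cdot\frac4{27}=\theta_{j-1}$.
\end{proof}

\begin{remark}
The map $N\mapsto N-NGN$ is quadratic on even levels and cubic on odd levels. The cubic steps keep $N$ small enough for $W$ to stay uniformly positive. The quadratic steps slow the growth of the stencils enough for the setup cost in Lemma~\ref{lem:cost} to be linear.
\end{remark}

\section{Block preconditioners}\label{sec:block}

\subsection{Multilevel block diagonal preconditioner}

Define
\[
s=4^{-J}\omega=\max\{\epsilon^2,16^{-J}\zeta^{-1}\},\qquad k=\min\{j\ge1:16^js\zeta\ge1\},\qquad\alpha=4^ks .
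\]
Then $1\le k\le J$. The definitions give
\begin{gather}
\alpha\zeta4^k\ge1,\qquad\alpha^2\ge\epsilon^2/\zeta,\qquad\alpha\zeta4^k<16\ \text{ if }k\ge2,\label{eq:par1}\\
k=J\ \text{ and }\ \alpha\zeta4^J=1\quad\text{if }s>\epsilon^2 .\label{eq:par2}
\end{gather}

\emph{First block.} Set $N_{J+1}=D+L_0$ and $G_{J+1}=(D+\frac\omega2I)^{-1}$. For $j=J+1,\dots,k+1$, compute
\begin{equation}\label{eq:rec}
T_j=(I-G_jN_j)Q_j,\qquad N_{j-1}=Q_j^TN_jT_j,
\end{equation}
and $G_{j-1}=g_{j-1}(N_{j-1},s)$. Define
\begin{equation}\label{eq:Cu}
C_k=G_k,\qquad C_j=G_j+T_jC_{j-1}T_j^T\quad(k<j\le J+1),\qquad C_u=C_{J+1}.
\end{equation}

\emph{Second block.} Set
\begin{equation}\label{eq:Nk}
N_k'=\tfrac1{45}R_k^TMC_uMR_k .
\end{equation}
For $j=k,\dots,1$, put $G_j'=g_j(N_j',\zeta)$ and compute $T_j'$ and $N_{j-1}'$ as in \eqref{eq:rec}. For $j>k$, put $G_j'=(\zeta4^j)^{-1}I$ and $T_j'=Q_j$. Define
\begin{equation}\label{eq:Cw}
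C_0'=(N_0')^{-1},\qquad C_j'=G_j'+T_j'C_{j-1}'(T_j')^T\quad(1\le j\le J+1),\qquad C_w=C_{J+1}' .
\end{equation}

The preconditioner is given by
\[
\cP_{ML}^{-1}=\diag(C_u,C_w).
\]
It is applied through the recursions \eqref{eq:Cu} and \eqref{eq:Cw}, and the matrices $C_j$, $C_j'$ with $j\ge1$ are not formed as dense matrices. Only $r\times r$ blocks are ever inverted.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $\cP_{ML}$ is well defined, symmetric and positive definite. The eigenvalues $\lambda$ of $\cP_{ML}^{-1}\cA$ are real and satisfy
\[
c_1(1-\vartheta)\le|\lambda|\le c_2 .
\]
Building, storing and applying $\cP_{ML}^{-1}$ each cost at most $c_3\kappa$. The positive constants $c_1,c_2,c_3$ depend only on $\Omega$, $p$, $r$, $\Theta$ and the shape-regularity and quasi-uniformity constants of the mesh. In particular, for the matrix \eqref{eq:Ahat} we have $c_1\le|\lambda|\le c_2$ for all $h$, $\epsilon$, $\Delta t$, $\sigma$ and all iterates.
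\end{theorem}

The proof compares $\cP_{ML}$ with $\cP=\diag(P_u,P_w)$, where
\[
P_u=A+\alpha M,\qquad P_w=\zeta S+MP_u^{-1}M .
\]

\begin{lemma}\label{lem:blocks}
The matrices $C_u$ and $C_w$ are well defined and positive definite, with $C_u^{-1}\simeq P_u$ and $C_w^{-1}\simeq P_w$.
\end{lemma}

\begin{proof}
i) Put $W_j=G_j^{-1}-N_j$. By (A2), $W_{J+1}=\frac\omega2I-L_0$ lies between $\frac\omega4I$ and $\frac\omega2I$. Lemma~\ref{lem:elim} then gives $0\preceq N_J\preceq\frac\omega2I\preceq\theta_Js4^JI$. By induction, Lemma~\ref{lem:poly} applies on the levels $J,\dots,k$. Hence
\begin{equation}\label{eq:W}
\tfrac1{20}s4^jI\preceq W_j\preceq s4^jI,\qquad k\le j\le J+1 .
\end{equation}
We have $C_k=(W_k+N_k)^{-1}$. Start from $K=W_k$ and apply \eqref{eq:elim} on the levels $k+1,\dots,J+1$. This yields the exact identity
\begin{equation}\label{eq:exact}
C_u^{-1}=K_u+D+L_0,\qquad x^TK_ux=\min\Big\{\sum_{j=k}^{J+1}\|\xi_j\|_{W_j}^2:\ x=\sum_{j=k}^{J+1}R_j\xi_j\Big\}.
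\end{equation}
By \eqref{eq:W} and \eqref{eq:bpxk}, $K_u\simeq sS+\alpha M$. If $s>\epsilon^2$, then \eqref{eq:MS} and \eqref{eq:par2} give $sS\lesssim\alpha M$. So in all cases $K_u\simeq\epsilon^2S+\alpha M$, and (A2) gives $C_u^{-1}\simeq P_u$.

For any decomposition in \eqref{eq:exact}, the Cauchy--Schwarz inequality and \eqref{eq:W} give
\[
|x|^2\le\Big(\sum_{j\ge k}|\xi_j|\Big)^2\le\frac{80}{3\alpha}\sum_{j\ge k}\|\xi_j\|_{W_j}^2 .
\]
With \eqref{eq:par1}, it follows that
\begin{equation}\label{eq:Cbound}
C_u\preceq\frac{80}{3\alpha}I\preceq\frac{80}3\zeta4^kI .
\end{equation}

ii) By \eqref{eq:Cbound} and $\|MR_k\|_2\le1$, we have $0\preceq N_k'\preceq\frac{16}{27}\zeta4^kI$. So Lemma~\ref{lem:poly}, with $\zeta$ in place of $s$, applies on the levels $k,\dots,1$. Put $W_j'=(G_j')^{-1}-N_j'$ for $1\le j\le k$ and $W_j'=\zeta4^jI$ for $j>k$. Then $W_j'\simeq\zeta4^jI$ for all $j\ge1$.

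Repeated use of \eqref{eq:Nminus} shows that
\[
\xi_0^TN_0'\xi_0=\min_{\xi_1,\dots,\xi_k}\Big\{\sum_{j=1}^k\|\xi_j\|_{W_j'}^2+\frac1{45}\Big\|M\sum_{j=0}^kR_j\xi_j\Big\|_{C_u}^2\Big\}.
\]
If this vanishes, then $\xi_1,\dots,\xi_k$ vanish and $R_0\xi_0=0$. Since $R_0\xi_0$ has the same value at every node, a positive multiple of $\xi_0$, we get $\xi_0=0$. Thus $N_0'\succ0$.

Start from $K=0$ on level $0$ and apply \eqref{eq:elim} on the levels $1,\dots,k$. Then take $K=(C_k')^{-1}$ and apply it with $N=0$ on the levels $k+1,\dots,J+1$. We obtain $C_w\succ0$ and
\begin{equation}\label{eq:Cwinv}
x^TC_w^{-1}x=\min\Big\{\sum_{j=1}^{J+1}\|\xi_j\|_{W_j'}^2+\frac1{45}\|M(x-\eta)\|_{C_u}^2\Big\},\qquad\eta=\sum_{j=k+1}^{J+1}R_j\xi_j,
\end{equation}
where the minimum is over all decompositions $x=\sum_{j=0}^{J+1}R_j\xi_j$. By \eqref{eq:Cbound},
\[
\|M\eta\|_{C_u}^2\le\frac{80}3\zeta4^k\cdot\frac{4^{-k}}3\sum_{j>k}4^j|\xi_j|^2\le9\zeta\sum_{j>k}4^j|\xi_j|^2 .
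\]
By the triangle inequality, the expression in braces in \eqref{eq:Cwinv} is therefore equivalent to $\zeta\sum_{j\ge1}4^j|\xi_j|^2+\|Mx\|_{C_u}^2$. Now \eqref{eq:bpx0} gives $C_w^{-1}\simeq\zeta S+MC_uM\simeq P_w$.
\end{proof}

\begin{lemma}\label{lem:stab}
For all $x$ we have $(1-\vartheta)\|x\|_{\cP}\lesssim\|\cA x\|_{\cP^{-1}}\le3\|x\|_{\cP}$.
\end{lemma}

\begin{proof}
Write $x=(u,w)$. By (A1) and \eqref{eq:par1}, $\beta\le2\alpha$. Hence $|u^T(A-\beta M)u|\le2\|u\|_{P_u}^2$. Also $w^TBw\le\|w\|_{P_w}^2$ and $2|u^TMw|\le\|u\|_{P_u}^2+\|w\|_{P_w}^2$. Thus $|x^T\cA x|\le3\|x\|_\cP^2$, which gives the upper bound because $\cA$ is symmetric.

For the lower bound, we first show that
\begin{equation}\label{eq:shift}
\alpha M\lesssim A+MP_w^{-1}M .
\end{equation}
Since $A\succeq\epsilon^2S$ and $P_w\preceq\zeta S+\alpha^{-1}M$, it suffices to prove
\[
\epsilon^2t+\frac\alpha{1+\alpha\zeta t}\gtrsim\alpha
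\]
for every eigenvalue $t$ of $M^{-1}S$. This is clear for $t=0$. For $t>0$ there are three cases.
\begin{itemize}
\item If $s>\epsilon^2$, then $\alpha\zeta t\lesssim1$ by \eqref{eq:MS} and \eqref{eq:par2}.
\item If $s=\epsilon^2$ and $k\ge2$, then either $t\ge4^k$ and $\epsilon^2t\ge\alpha$, or $t<4^k$ and $\alpha\zeta t<16$.
\item If $s=\epsilon^2$ and $k=1$, then $\alpha=4\epsilon^2$, and $t\gtrsim1$ by the Poincar\'e inequality.
\end{itemize}
This proves \eqref{eq:shift}.

Now let $\cA x=(f,g)$, that is,
\begin{equation}\label{eq:sys}
(A-\beta M)u-Mw=f,\qquad-Mu-Bw=g .
\end{equation}
Put $X=\|x\|_\cP$, $F=\|\cA x\|_{\cP^{-1}}$ and $e^2=\|u\|_A^2+\|w\|_B^2$. Testing \eqref{eq:sys} with $(u,-w)$, and its second equation with $u$, gives
\[
e^2=u^Tf-w^Tg+\beta\|u\|_M^2,\qquad\|u\|_M^2=-u^TBw-u^Tg .
\]
By (A1),
\[
\beta|u^TBw|\le\beta\sqrt\zeta\,\|u\|_S\|w\|_B\le2\vartheta\|u\|_A\|w\|_B\le\vartheta e^2 .
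\]
Moreover $\beta^2P_w\preceq4\epsilon^2S+4\alpha M\preceq4P_u$, so $\beta|u^Tg|\le2XF$. Therefore
\begin{equation}\label{eq:e}
(1-\vartheta)e^2\le3XF .
\end{equation}
As $B\preceq P_w$, the second equation of \eqref{eq:sys} gives $\|Mu\|_{P_w^{-1}}\le e+F$. By \eqref{eq:shift}, $\sqrt\alpha\|u\|_M\lesssim e+F$. As $A\preceq P_u$ and $\alpha M\preceq P_u$, the first equation gives
\[
\|Mw\|_{P_u^{-1}}\le e+2\sqrt\alpha\|u\|_M+F\lesssim e+F .
\]
Combining these estimates with $\zeta S\preceq\Theta B$ and \eqref{eq:e}, we obtain
\[
X^2=\|u\|_A^2+\alpha\|u\|_M^2+\zeta\|w\|_S^2+\|Mw\|_{P_u^{-1}}^2\lesssim\frac{XF}{1-\vartheta}+F^2 .
\]
Hence $(1-\vartheta)X\lesssim F$.
\end{proof}

\begin{lemma}\label{lem:cost}
The cost of building, storing and applying $\cP_{ML}^{-1}$ is $\lesssim\kappa$.
\end{lemma}

\begin{proof}
Level $j$ has $n_j\simeq2^{dj}$ unknowns, and $n_{J+1}\simeq\kappa$. Put $b_j=(3/2)^{(J-j)/2}$. Then
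\begin{equation}\label{eq:sum}
\sum_{j=0}^{J+1}n_jb_j^{2d}\lesssim2^{dJ}\sum_{j=0}^{J+1}\Big(\frac34\Big)^{d(J-j)}\lesssim\kappa .
\end{equation}
If $Y$ and $Z$ have at most $\nu$ nonzero entries per row and $Y$ has $n$ rows, then $YZ$ or $Y^TZ$ can be formed in $O(n\nu^2)$ operations. So it is enough to show that level $j$ needs a bounded number of products, of matrices with $\lesssim n_j$ rows and $\lesssim b_j^d$ nonzero entries per row.

i) Let $2^{-j}\rho_j$ be the range of $N_j$. The matrices $Q_j$ are read off from the coordinates of the nodes, and $G_{J+1}$ has range zero. Hence $\rho_{J+1},\rho_J\lesssim1$. For $j\le J$, \eqref{eq:g} and \eqref{eq:rec} give
\[
\rho_{j-1}\le\rho_j+2\quad(j\text{ even}),\qquad\rho_{j-1}\le\tfrac32\rho_j+2\quad(j\text{ odd}).
\]
Thus $\rho_{j-2}+10\le\frac32(\rho_j+10)$, and so $\rho_j\lesssim b_j$. The matrices $N_j$, $G_j$, $T_j$ and the intermediate products in \eqref{eq:rec} all have range $\lesssim2^{-j}b_j$. Their rows have $\lesssim b_j^d$ nonzero entries.

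ii) To form \eqref{eq:Nk}, set $Z_{J+1}=MR_k$ and $Z_{j-1}=T_j^TZ_j$. By \eqref{eq:Cu},
\[
45\,N_k'=\sum_{j=k}^{J+1}Z_j^TG_jZ_j .
\]
The products $Q_j\cdots Q_{k+1}$ have range at most $2^{1-k}$ and columns on level $k$. So they have $\lesssim1$ nonzero entries per row, and $Z_{J+1}$ costs $\lesssim\kappa$. The matrices $Z_j$ and $G_jZ_j$ also have their columns on level $k$, and their range is
\[
\lesssim2^{-k}+\sum_{i=j}^{J+1}2^{-i}b_i\lesssim2^{-k}b_j .
\]
Their rows therefore have $\lesssim b_j^d$ nonzero entries.

iii) By ii), $N_k'$ has range $\lesssim2^{-k}b_k$. The recursion of i) then shows that $N_j'$, $G_j'$ and $T_j'$ have range $\lesssim2^{-j}b_j$ for $j\le k$.

By \eqref{eq:sum}, the setup cost is $\lesssim\kappa$. Storage and one pass through \eqref{eq:Cu} and \eqref{eq:Cw} cost $\lesssim\sum_jn_jb_j^d\lesssim\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
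By Lemma~\ref{lem:blocks}, $\cP_{ML}\succ0$ and $\cP_{ML}\simeq\cP$. Since $\cA$ is symmetric, the eigenvalues of $\cP_{ML}^{-1}\cA$ are real. If $\cA x=\lambda\cP_{ML}x$ with $x\ne0$, then
\[
|\lambda|=\frac{\|\cA x\|_{\cP_{ML}^{-1}}}{\|x\|_{\cP_{ML}}}\simeq\frac{\|\cA x\|_{\cP^{-1}}}{\|x\|_\cP}.
\]
Lemma~\ref{lem:stab} gives the eigenvalue bounds, and Lemma~\ref{lem:cost} gives the cost. The last statement follows from Proposition~\ref{prop:cases}(i).
\end{proof}

\subsection{Polynomial preconditioner and comparison}

To compare directly with \eqref{eq:ZLJ}, we also give a preconditioner for $\hat\cA$ with a positive spectrum. Put $\mathcal X=\cP_{ML}^{-1}\cA$, and for an integer $l\ge1$ define
\[
\cP_l^{-1}=c_2^{-2}\sum_{i=0}^{l-1}\big(I-c_2^{-2}\mathcal X^2\big)^i\,\mathcal X\,\cP_{ML}^{-1}\mathcal J .
\]

\begin{corollary}\label{cor:solve}
Let Assumption~\ref{ass} hold and put $\delta=c_1(1-\vartheta)/c_2$.
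\begin{enumerate}
\item[(i)] MINRES for $\cA$, preconditioned by $\cP_{ML}$, reduces the $\cP_{ML}^{-1}$-norm of the residual by a factor $\mathrm{tol}\in(0,\frac12)$ at a total cost $\lesssim(1-\vartheta)^{-1}\kappa\log(1/\mathrm{tol})$, setup included.
\item[(ii)] The eigenvalues of $\cP_l^{-1}\hat\cA$ are real and lie in $[1-(1-\delta^2)^l,\,1]$, and $\cP_l^{-1}$ is applied at a cost $\lesssim l\kappa$. For $l=\lceil\delta^{-2}\rceil$ they lie in $(\frac12,1]$. For the matrix \eqref{eq:Ahat}, this $l$ is independent of $h$, $\epsilon$, $\Delta t$, $\sigma$ and the iterate.
\end{enumerate}
\end{corollary}

\begin{proof}
By (A1), a product with $\cA$ costs $\lesssim\kappa$. For a spectrum with $\delta c_2\le|\lambda|\le c_2$, the classical MINRES bound \cite{ESW} on the residual reduction after $2i$ steps is $2\big(\frac{1-\delta}{1+\delta}\big)^i$. This proves (i). Since $\mathcal J^2=I$, we have $\cP_l^{-1}\hat\cA=I-(I-c_2^{-2}\mathcal X^2)^l$. The eigenvalues of $c_2^{-2}\mathcal X^2$ lie in $[\delta^2,1]$, and $(1-\delta^2)^l\le e^{-1}$ for $l\ge\delta^{-2}$. This proves (ii).
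\end{proof}

Unlike $\cP_{Schur}$, our preconditioner is rebuilt when the iterate changes. Some dependence on the iterate is necessary. Below, $\cond$ is the ratio of the largest to the smallest eigenvalue modulus.

\begin{proposition}\label{prop:sharp}
Let $r=1$, $\beta=0$ and $B=\zeta S$. Let $t>0$ be an eigenvalue of $M^{-1}S$, choose $\epsilon\sqrt\zeta=1/t$, and put $\gamma=3\sqrt\zeta/\epsilon$, which can still be arbitrarily large. Let $\cA_0$ and $\cA_1$ be the Newton matrices at $\bar u\equiv0$ and $\bar u\equiv1$. Then $\cP_{Schur}^{-1}\hat\cA_1$ has the eigenvalues $1$ and $\frac12+\frac\gamma4$, while the upper bound in \eqref{eq:ZLJ} is $1+\frac\gamma4$. Furthermore, every symmetric $\cP_*\succ0$ satisfies
\[
\cond(\cP_*^{-1}\cA_0)\,\cond(\cP_*^{-1}\cA_1)\ge1+\frac\gamma2 .
\]
\end{proposition}

\begin{proof}
Let $Sv=tMv$ with $v\neq0$. The matrices $\hat\cA_0$, $\hat\cA_1$ and $\cP_{Schur}$ map the span of $(v,0)$ and $(0,v)$ to the span of $(Mv,0)$ and $(0,Mv)$. There they are represented by
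\[
\begin{pmatrix}1&\zeta t\\-\epsilon^2t&1\end{pmatrix},\qquad
\begin{pmatrix}1&\zeta t\\-\epsilon^2t-3&1\end{pmatrix},\qquad
\begin{pmatrix}1&\zeta t\\-\epsilon^2t&3\end{pmatrix},
\]
with determinants $2$, $2+\gamma$ and $4$. The first rows agree, so the eigenvalues of a quotient of two of them are $1$ and the ratio of the determinants. This proves the first claim. It also shows that $\cA_0^{-1}\cA_1$ has the eigenvalues $1$ and $1+\frac\gamma2$. In the operator norm induced by $\cP_*$ we thus have $\|\cA_0^{-1}\cA_1\|\,\|\cA_1^{-1}\cA_0\|\ge1+\frac\gamma2$. The left side is at most the product of the two condition numbers.
\end{proof}

\begin{remark}
The restriction $\vartheta<1$ cannot be dropped. For $L=0$, $B=\zeta S$, $\beta=2\epsilon/\sqrt\zeta$ and $\epsilon\sqrt\zeta\,t=1$, the corresponding determinant is $1+\zeta t(\epsilon^2t-\beta)=0$, so $\cA$ is singular.
\end{remark}

\section{Conclusion}\label{sec:concl}

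On quasi-uniform meshes, the linear systems of the convex-splitting scheme for the Ohta--Kawasaki equation can be preconditioned uniformly in all parameters and in the iterate, at linear cost. The construction is an exact multilevel elimination with polynomial pivots. It uses the locality, semidefiniteness and size of the Hessian term, as stated in Assumption~\ref{ass}, but not its sign pattern.

The results are theoretical. We report no experiments, and we have not optimized the constants, which include the cost of wider stencils on coarse levels. Graded meshes, degenerate mobilities and the number of nonlinear iterations are not treated.

\appendix

\section{Proof of Proposition~\ref{prop:cases}}\label{app:A}

Case (ii) is immediate. In case (iii), $\|L\|_2\le\lambda_{\max}(M^{-1}L)$ because $M\preceq I$, so $\|L_0\|_2\le\omega/4$.

For (i), consider polynomials $q,v$ of degree at most $p$ on the reference simplex. The function $(q,v)\mapsto\int q^2v^2$ is continuous. It is positive when $q\ne0$ and $v\ne0$, since then $qv\ne0$. By compactness, homogeneity and an affine change of variables, on every element $K$,
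\[
\int_Kq^2v^2\,dx\simeq\Big(\int_Kq^2\,dx\Big)\sum_{z_i\in K}v(z_i)^2,
\]
with constants depending only on $d$ and $p$. Apply this to $v=\sum_ix_i\phi_i$ and to each $\phi_i$, and sum over the elements. For all $q\in V_h$ we obtain
\[
\int_\Omega q^2v^2\,dx\simeq\sum_ix_i^2\int_\Omega q^2\phi_i^2\,dx .
\]
Now write each $H_l$ as a sum of matrices $aa^T$ with $a\in\mathbb R^r$. For a vector-valued $v$, apply the last estimate to $q_l$ and $a^Tv$, and add the results. This shows that $L$ is equivalent to its block diagonal part, with the same constants. \qed

\section{Proof of Lemma~\ref{lem:bpx}}\label{app:B}

The argument is classical, and we include it for completeness. It suffices to treat $r=1$.

\emph{Coordinates.} We have $\|\Pi_j\|_1=2^d$ for $j\le J$. Also $\|\Pi_{J+1}\|_1\simeq1$, because each row has an entry at least $2^{-d}$ and each grid cell contains $\lesssim1$ nodes of $V_h$. Let $\nu_{J+1}\simeq h^{-d/2}$ be the scaling factor of the basis of $V_h$, and put $\nu_{j-1}=\nu_j\|\Pi_j\|_1^{-1/2}$. Then $\nu_j\simeq2^{dj/2}$. Identify a vector $\xi_j$ with the function $v_j$ on level $j$ whose nodal values are $\nu_j\xi_j$. Then $\|v_j\|\simeq|\xi_j|$. For $j\le J$ the matrix $Q_j$ represents the inclusion $\hat V_{j-1}\subset\hat V_j$, and $Q_{J+1}$ represents the Lagrange interpolation $\mathcal I_h:\hat V_J\to V_h$.

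\emph{Three estimates.} First, let $v_i\in\hat V_i$ and $v_j\in\hat V_j$ with $1\le i\le j$. The function $v_i$ is harmonic on each cell of level $i$. Integration by parts on these cells and inverse trace inequalities give
\[
|(\nabla v_i,\nabla v_j)|\lesssim2^{3i/2}\|v_i\|\cdot2^{j/2}\|v_j\|=2^{-(j-i)/2}\big(2^i\|v_i\|\big)\big(2^j\|v_j\|\big).
\]
Summing over $i$ and $j$, we get
\begin{equation}\label{eq:B1}
\Big|\sum_{j=0}^Jv_j\Big|_1^2\lesssim\sum_{j=1}^J4^j\|v_j\|^2 .
\end{equation}

Second, let $\pi_j$ be the $L^2(\T)$ projection onto $\hat V_j$. It satisfies $\|f-\pi_jf\|\lesssim4^{-j}|f|_2$ for $f\in H^2(\T)$. For $f\in H^1(\T)$, apply this to the part of the Fourier series with frequencies $|n|\le2^j$, and bound the contribution of the rest by its $L^2$ norm. This gives
\begin{equation}\label{eq:B2}
\sum_{j=0}^J4^j\|f-\pi_jf\|^2\lesssim\sum_{n\in\mathbb Z^d}|\hat f_n|^2\sum_{j\ge0}4^j\min\{1,16^{-j}|n|^4\}\lesssim|f|_1^2 .
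\end{equation}

Third, let $\hat v\in\hat V_J$. For $K\in\tau_h$, let $K^*$ be the union of the cells of level $J$ that meet $K$. Since $\mathcal I_h$ reproduces constants,
\[
h^{-1}\|\hat v-\mathcal I_h\hat v\|_{L^\infty(K)}+\|\nabla\mathcal I_h\hat v\|_{L^\infty(K)}\lesssim\|\nabla\hat v\|_{L^\infty(K)}\lesssim h^{-d/2}\|\nabla\hat v\|_{L^2(K^*)} .
\]
The sets $K^*$ have bounded overlap, so
\begin{equation}\label{eq:B3}
h^{-1}\|\hat v-\mathcal I_h\hat v\|_{L^2(\Omega)}+|\mathcal I_h\hat v|_{H^1(\Omega)}\lesssim|\hat v|_{H^1(\T)} .
\end{equation}

\emph{Lower bounds for the minima.} Let $v\in V_h$ correspond to $x$. A decomposition of $x$ reads $v=v_{J+1}+\mathcal I_h\sum_{j\le J}v_j$. By \eqref{eq:MS}, \eqref{eq:B3} and \eqref{eq:B1}, we have $x^TSx\lesssim\sum_{j\ge1}4^j|\xi_j|^2$. If only the levels $j\ge k$ occur, then also
\[
4^kx^TMx\le4^k\Big(\sum_{j\ge k}|\xi_j|\Big)^2\le\frac43\sum_{j\ge k}4^j|\xi_j|^2 .
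\]

\emph{Upper bounds for the minima.} Let $\bar v$ be the mean of $v$ over $\Omega$. Extend $v-\bar v$ by Stein's operator \cite{Stein}, which is bounded in both $L^2$ and $H^1$. Multiply by a fixed smooth cutoff that is supported in $(0,1)^d$ and equals one on $\Omega$, and add $\bar v$. By the Poincar\'e inequality, this gives $f\in H^1(\T)$ with
\[
f|_\Omega=v,\qquad\|f\|\lesssim\|v\|,\qquad|f|_1\lesssim|v|_1 .
\]
Put $v_0=\pi_0f$, $v_j=(\pi_j-\pi_{j-1})f$ for $1\le j\le J$, and $v_{J+1}=v-\mathcal I_h\pi_Jf$. By \eqref{eq:B2}, $\sum_{j=1}^J4^j\|v_j\|^2\lesssim|v|_1^2$. Then \eqref{eq:B1} gives $|\pi_Jf|_1\lesssim|v|_1$, and \eqref{eq:B2} and \eqref{eq:B3} give
\[
\|v_{J+1}\|\le\|f-\pi_Jf\|+\|\pi_Jf-\mathcal I_h\pi_Jf\|_{L^2(\Omega)}\lesssim2^{-J}|v|_1 .
\]
This proves \eqref{eq:bpx0}. For \eqref{eq:bpxk}, replace $v_0,\dots,v_k$ by their sum $\pi_kf\in\hat V_k$, and use $\|\pi_kf\|\lesssim\|v\|$. \qed

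\end{document}
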